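# Faithful Group-Scale Models of Cascades with Additive Incentives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Advertisers address groups, while adoption spreads between individuals. Eftekhar, Ganjali and Koudas proposed replacing a network of $n$ individuals by a model whose size depends only on its $m$ groups. They supported the replacement by experiments, and no theorem has tied the small model to the true cascade.

We prove that a faithful group-scale model always exists. The network is arbitrary, peer influence follows any triggering model (including linear threshold and independent cascade), thresholds are independent and uniform, and advertising adds to peer influence. We (1) couple all campaigns so that all but an $\epsilon$ fraction of adoptions, in expectation, are caused by at most $W$ groups, where $W$ depends on $\epsilon$ alone, (2) derive a model of size $m^{O(W)}$, independent of $n$, that predicts the influence of every campaign within a factor $1\pm\epsilon$, (3) show that the rules in such a model must involve $\Omega(\epsilon^{-1/2})$ groups in the worst case, and (4) prove that group targeting with escalation factor $\beta$ beats the best individual targeting by a factor of at most $1+\beta$, which is tight. Our $W$ is exponential in a power of $1/\epsilon$, so the size is polynomial for fixed $\epsilon$ but not practical.

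**Keywords**

Influential Groups, Group Diffusion, Partial Incentives, Sketching, Coupling

## 1. INTRODUCTION

A billboard or a television spot gives a small push to many people at once. Eftekhar, Ganjali and Koudas [9] captured this with their fine-grained group diffusion model (FGD). Each targeted group lowers its members' resistance, and a cascade then runs through the network of individuals. Since simulating that cascade is slow, they also proposed a coarse-grained model with one vertex per group. Their guarantee for it refers to its own objective, and its agreement with FGD is an empirical finding.

This leaves the central question of their approach open. *Can the individuals be discarded without losing the ability to predict what a campaign will do?* A table of all $2^m$ campaigns does this trivially. We want a summary of size polynomial in $m$, however large the network is.

For ordinary seeding the answer is known. Once the live edges are drawn, every adopter can be traced to a single seed [13]. Influence is therefore a coverage function, and coverage functions have small sketches [1, 6]. In FGD this reasoning fails, because pushes from different groups accumulate.

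**Example 1.** A person belongs to $r$ groups, each of which supplies an incentive of $1/r$. If all are targeted, she adopts. Given her threshold $\theta$, no fewer than $\lceil r\theta\rceil$ of the groups would have sufficed. Her adoption may then combine with further incentives to convince her friends, and so on to any depth.

Example 1 suggests that an adoption can depend on arbitrarily many groups. We show that this comes from the choice of thresholds as the source of randomness. With a different source, and the same law for every campaign, a bounded number of groups nearly always suffices.

**Contributions and overview.** All results assume triggering peer influence, independent uniform thresholds and additive incentives. They place no restriction on size, degrees, cycles, cascade length or overlap between groups.

We introduce a *polling process* that has exactly the law of FGD. Our main theorem says that in this process each individual's adoption is explained, up to relative error $\epsilon$, by at most
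$$W(\epsilon)=\exp\big(O(\epsilon^{-3}\log(2/\epsilon))\big)$$
of the targeted groups (Section 3).

We turn this into a coarse-grained model of size $m^{O(W)}$ that is accurate to $1\pm\epsilon$ on all campaigns at once (Section 4). For fixed $\epsilon$ it can be built in polynomial time, provided triggering sets can be sampled efficiently and nonzero incentives are at least inverse polynomial. It extends to unequal integer budgets, a direction left open in [9]. It also shows that the adopting fraction can be learned from a number of past campaigns that does not depend on $n$.

Finally, we determine the largest possible advantage of groups over individuals, the other question that [9] studies experimentally (Section 5).

## 2. BACKGROUND

**Diffusion models.** Kempe, Kleinberg and Tardos [13] introduced the triggering model, which contains the linear threshold and independent cascade models. Demaine et al. [8] studied additive partial incentives and derived their submodularity from the theorem of Mossel and Roch [15]. FGD is the case in which incentives are bought group by group.

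**Summaries of influence.** Coverage functions on $m$ items have $(1\pm\epsilon)$ sketches of $\tilde O(m^2/\epsilon^2)$ bits [6], but they cannot approximate FGD arbitrarily well (Theorem 4). For general monotone submodular functions, Goemans et al. [11] give polynomial-size sketches with error factor $\tilde O(\sqrt m)$, and Balcan and Harvey [2] show that a factor $\tilde\Omega(m^{1/3})$ is unavoidable. Submodularity alone therefore cannot yield our result.

Simulation oracles [19] store realizations of the network, and the learning bounds of [17] grow with the network. Mean-field reductions such as [7] are independent of $n$, but they concern random graphs. We know of no earlier $(1\pm\epsilon)$ summary of FGD on arbitrary networks whose size is polynomial in $m$ and independent of $n$.

**Borrowed ideas.** Nacu and Peres [16] read a truncated linear function as the hitting probability of a random walk, and our polling process builds on this idea. Backward exploration from an individual is due to Borgs et al. [3]. The exchange in Lemma 5 is in the spirit of the sampling lemma of Gärtner and Welzl [10]. Chen and Goldberg [5] proved a related bounded-nesting result for optimal stopping. Lemma 6 is standard sensitivity sampling [14], and the averaging in Theorem 5 is that of randomized ski rental [12].

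## 3. FINE-GRAINED GROUP DIFFUSION (FGD)

### 3.1 Modeling

Let $V$ be a set of $n$ individuals. Each $v\in V$ has a distribution $D_v$ over subsets of $V\setminus\{v\}$, called triggering sets. For $X\subseteq V$ put
$$z_v(X)=\Pr_{R\sim D_v}[R\cap X=\emptyset].$$
The peer influence of $X$ on $v$ is $1-z_v(X)$. In the linear threshold model, $R=\{u\}$ with probability $w_{uv}$ and $R=\emptyset$ with the remaining probability, where $\sum_u w_{uv}\le1$. In the independent cascade model, neighbors join $R$ independently.

There are $m\ge2$ groups. Targeting group $i$ gives individual $v$ an incentive $a_{iv}\ge0$. A *campaign* is a set $S\subseteq[m]$, and $b_v(S)=\sum_{i\in S}a_{iv}$.

Thresholds $\theta_v$ are independent and uniform on $(0,1]$. Initially nobody is active. When the active set is $X$, individual $v$ becomes active if $\theta_v\le b_v(S)+1-z_v(X)$. For fixed $X$, this condition fails with probability
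$$\big(z_v(X)-b_v(S)\big)_+ . \tag{1}$$
The *final influence* $F(S)$ is the expected number of individuals who eventually become active.

This is the form of FGD given at the end of Section 3.1 of [9], where each group is an extra vertex with weighted edges to its members. There $a_{iv}$ is the same for all members of group $i$. We allow arbitrary values.

### 3.2 The Polling Process

Independently for each $v$, draw the following data, which do not depend on the campaign.

- A triggering set $R_v\sim D_v$.
- An infinite *stream* of independent items, independent of $R_v$. An item is an *ad* of group $i$ with probability $a_{iv}/(1+\sum_j a_{jv})$. Otherwise it is a *poll*, which is a fresh set drawn from $D_v$.

For $T\subseteq[m]$ and $X\subseteq V$, say that $v$ is *$(T,X)$-persuaded* if some initial segment of its stream contains more ads of groups in $T$ than polls disjoint from $X$. Informally, an ad succeeds unless a poll that finds no adopter has offset it.

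Say that $v$ *fires on $(T,X)$* if $R_v$ meets $X$ or $v$ is $(T,X)$-persuaded. Firing is monotone in $T$ and $X$. Let $A(T)$ be the least set $X$ that contains every individual firing on $(T,X)$. Then $A(T)$ increases with $T$, and $A(\emptyset)=\emptyset$.

**Theorem 1.** *For every campaign $S$, the set $A(S)$ has the law of the final active set of FGD.*

**Proof.** Fix $v$ and $X$, and write $b=b_v(S)$ and $z=z_v(X)$. Let each ad of $S$ be a step up and each poll disjoint from $X$ a step down. If $b>0$, we get a random walk with up-probability $b/(b+z)$, and $v$ is persuaded exactly when the walk reaches $+1$. By gambler's ruin this has probability $\min(1,b/z)$, read as $1$ when $z=0$. Hence, also when $b=0$,
$$z\cdot\Pr[v\text{ is }(S,X)\text{-persuaded}]=\min(b,z). \tag{2}$$
So $v$ fails to fire with probability $z-\min(b,z)$, which agrees with (1).

Now run either process in synchronous rounds, as in [13]. A given trajectory occurs exactly when each $v$ first fires on a specified set of an increasing chain, or fires on none of them. These events are independent across $v$. By monotonicity their probabilities are determined by (1). ∎

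We also need a tail bound for the first time $\tau$ at which such a walk reaches $+1$. For every positive up-probability and every $j\ge1$,
$$\Pr[\tau>j\mid\tau<\infty]\le j^{-1/2}. \tag{3}$$
For the symmetric walk the left side is $\binom{j}{\lfloor j/2\rfloor}2^{-j}\le j^{-1/2}$. Raising the up-probability only decreases $\tau$. An up-probability $q<1/2$ gives the same conditional law as $1-q$, since every path to $+1$ has exactly one more up-step than down-steps.

### 3.3 Few Groups Explain an Adoption

A *certificate* for an individual $o$ under $S$ is a set $T\subseteq S$ with $o\in A(T)$. Every campaign containing $T$ then activates $o$.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is an integer $W(\epsilon)=\exp(O(\epsilon^{-3}\log(2/\epsilon)))$ with the following property. For every instance of Section 3.1, every campaign $S$ and every individual $o$,*
$$\Pr[o\text{ has a certificate of size at most }W(\epsilon)]\ \ge\ (1-\epsilon)\Pr[o\in A(S)].$$

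The proof explores backward from $o$ and charges the loss to individuals whose persuasion needs many groups (Lemma 3). Such an individual must see polls that her earlier polls do not account for (Lemmas 4 and 5). We exchange one of these polls with her triggering set. This produces a persuasion that uses few groups and stays valid for the rest of the exploration, and a geometric discount limits the total weight of such persuasions.

Fix $S$ and $o$, and put $\pi=\Pr[o\in A(S)]$. All sets $T$ in this section are subsets of $S$, so we delete the ads of other groups from the streams. The items of $v$ remain independent, and each is an ad with probability $\alpha_v=b_v/(1+b_v)$, where $b_v=b_v(S)$.

#### 3.3.1 Backward exploration

For $U\subseteq V$, define $A^U(T)$ like $A(T)$, but with the members of $U$ forbidden to become active. It depends only on the data of $V\setminus U$.

**Lemma 1.** *Let $v\notin U$ and $X=A^{U\cup\{v\}}(T)$. If $v$ fires on $(T,X)$, then $v\in A^U(T)$. Otherwise $A^U(T)=X$.*

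**Proof.** Monotonicity gives $X\subseteq A^U(T)$, and the first claim follows. If $v$ does not fire, then $X$ is already closed under firing outside $U$, so $A^U(T)\subseteq X$. ∎

Start with $U_0=\emptyset$ and the frontier $Y_0=\{o\}$. At step $t$, let $v_t$ be the first element of $Y_{t-1}$ in a fixed order, and set
$$U_t=U_{t-1}\cup\{v_t\},\qquad Y_t^-=Y_{t-1}\setminus\{v_t\},\qquad Y_t=Y_t^-\cup(R_{v_t}\setminus U_t).$$
Stop at the first time $N\le n$ with $Y_N=\emptyset$. Sums over $t$ run from $1$ to $N$.

Write $A_t(T)=A^{U_t}(T)$. Call $T$ *quiet at time $t$* if $Y_t\cap A_t(T)=\emptyset$.

**Lemma 2.** *A set $T$ is quiet at time $t-1$ if and only if it is quiet at time $t$ and $v_t$ is not $(T,A_t(T))$-persuaded. In that case $A_{t-1}(T)=A_t(T)$.*

**Proof.** By Lemma 1, $v_t\notin A_{t-1}(T)$ exactly when $R_{v_t}$ misses $A_t(T)$ and $v_t$ is not $(T,A_t(T))$-persuaded. In that case $A_{t-1}(T)=A_t(T)$. The remaining requirement, on both sides of the equivalence, is that $Y_t^-$ miss this set. ∎

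Thus, once $T$ is quiet, it stays quiet and $A_t(T)$ stops changing.

Define the *cost* of a set $X\subseteq V$ at time $t$ by
$$c_t(X)=\min\{|T|:X\cap A_t(T)\ne\emptyset\},$$
with $\min\emptyset=\infty$. Put $\ell_t=c_t(Y_t)$. For $t\ge1$ we have $\ell_t=\min\{c_t(Y_t^-),c_t(R_{v_t})\}$. The sequence $\ell_t$ is nondecreasing and $\ell_N=\infty$. Moreover $\ell_0$ is the size of the smallest certificate for $o$, so $\pi=\Pr[\ell_0<\infty]$.

For $1\le s\le t$, call $v_s$ a *$W$-seed at time $t$* if it is $(T,A_t(T))$-persuaded for some $T$ with $|T|\le W$.

On the event $t\le N$, let $\mathcal G_t$ consist of the data of $v_1,\dots,v_{t-1}$ and the data of all individuals outside $U_t$. The exploration reads only triggering sets, and $v_t$ is determined by the earlier ones. So, given $\mathcal G_t$, the triggering set and the stream of $v_t$ are independent and have their original laws.

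Fix $\lambda\in(0,1)$ and a size bound $W$. The quantities in Table 1 are determined by $\mathcal G_t$.

**Table 1: Quantities at step $t$**

| Notation | Description |
|---|---|
| $\chi_t$ | Indicator that $c_t(Y_t^-)>W$ |
| $z_t$ | $\Pr[c_t(R_{v_t})>W\mid\mathcal G_t]$ |
| $p_t$ | $\Pr[v_t\text{ is a }W\text{-seed at time }t\mid\mathcal G_t]$ |
| $d_t$ | The deficit $\min(b_{v_t},z_t)-z_tp_t$ |
| $\psi_t$ | $(1-\lambda)^j$, where $j$ counts the $W$-seeds at time $t$ among $v_1,\dots,v_{t-1}$ |

We have $d_t\ge0$. Indeed, for $X=\bigcup_{|T|\le W}A_t(T)$ we have $z_t=z_{v_t}(X)$, and a $W$-seed is $(S,X)$-persuaded, so (2) applies.

Let $\chi_t^*$ indicate that $Y_t^-$ misses $A_t(S)$, and put $z_t^*=z_{v_t}(A_t(S))$. Then $\chi_t^*\le\chi_t$ and $z_t^*\le z_t$. Lemma 2 and (2) give
$$\Pr[\ell_t>W\mid\mathcal G_t]=\chi_tz_t,\qquad \Pr[\ell_{t-1}>W\mid\mathcal G_t]=\chi_tz_t(1-p_t), \tag{4}$$
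$$\Pr[\ell_t=\infty\mid\mathcal G_t]=\chi_t^*z_t^*,\qquad \Pr[\ell_{t-1}=\infty\mid\mathcal G_t]=\chi_t^*\big(z_t^*-\min(b_{v_t},z_t^*)\big). \tag{5}$$

**Lemma 3.** *We have $\mathbb E\sum_t\chi_tz_tp_t\le\pi$ and*
$$\Pr[W<\ell_0<\infty]\le\lambda\pi+\mathbb E\sum_t\psi_t\chi_td_t .$$

**Proof.** By (4), the first sum telescopes in expectation to $\Pr[\ell_0\le W]\le\pi$.

For the second claim, let $j_t$ count the $W$-seeds at time $t$ among $v_1,\dots,v_t$, and put
$$Z_t=(1-\lambda)^{j_t}\,\mathbf 1[W<\ell_t<\infty].$$
Then $\mathbb EZ_0=\Pr[W<\ell_0<\infty]$ and $Z_N=0$.

If $\ell_{t-1}>W$, Lemma 2 gives $A_{t-1}(T)=A_t(T)$ whenever $|T|\le W$. Hence $Z_{t-1}=\psi_t\mathbf 1[W<\ell_{t-1}<\infty]$. Also, $\ell_t$ does not depend on the stream of $v_t$. Dropping subscripts, (4) and (5) yield
$$\mathbb E[Z_{t-1}\mid\mathcal G_t]=\psi\big(\chi z-\chi^*z^*-\chi zp+\chi^*\min(b,z^*)\big),$$
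$$\mathbb E[Z_t\mid\mathcal G_t]=\psi(1-\lambda p)(\chi z-\chi^*z^*).$$
Since $\chi^*\min(b,z^*)\le\chi\min(b,z)$, the first line exceeds the second by at most $\psi\chi d+\lambda\chi zp$. Sum over $t$ and use the first claim. ∎

#### 3.3.2 Bounding the deficit

Fix integers $J\ge4$ and $K\ge1$, and define
$$W_0=0,\qquad W_h=J(1+KW_{h-1})\quad(1\le h\le K).$$
A superscript $h$ denotes a quantity of Table 1 with $W=W_h$.

Fix $h$, condition on $\mathcal G_t$, and suppose $b_{v_t}>0$. In the stream of $v_t$, call an item a *marker* if it is an ad or a poll of cost greater than $W_h$ at time $t$. The $j$-th *block* is the possibly empty run of polls between markers $j-1$ and $j$. The blocks are independent and identically distributed, and they are independent of the sequence of markers.

A block is *cheap* if there is a single $T$, with $|T|\le KW_{h-1}$, such that every poll of the block meets $A_t(T)$. Let $\rho_t^h$ be the conditional probability that the first block is not cheap. Put $\rho_t^h=0$ if $b_{v_t}=0$.

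**Lemma 4.** $\displaystyle d_t^h\le\frac{2}{\sqrt J}\,z_t^hp_t^h+8\sqrt J\,\alpha_{v_t}\rho_t^h .$

**Proof.** Drop the indices. If $b=0$, then $d=0$, so assume $b>0$. Let $\tau$ be the index of the first marker at which the ads outnumber the other markers. As in (2), $z\Pr[\tau<\infty]=\min(b,z)$.

Suppose $\tau\le J$ and the first $\tau$ blocks are cheap. Let $T$ be the union of the sets witnessing this, together with the groups of the ads up to marker $\tau$. Then $|T|\le W_h$. In this initial segment, every ad belongs to a group in $T$, and only markers can be polls disjoint from $A_t(T)$. So $v_t$ is a $W_h$-seed at time $t$.

By (3), $\mathbb E[\min(\tau,J)\mid\tau<\infty]\le2\sqrt J$. A union bound over the blocks, and (3) again, give
$$d\le\min(b,z)\big(J^{-1/2}+2\sqrt J\,\rho\big).$$
In the first term substitute $\min(b,z)=d+zp$ and use $J^{-1/2}\le1/2$. In the second use $\min(b,z)\le2\alpha$. Rearranging proves the claim. ∎

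The next lemma is the core of the proof. Its bound does not grow with $K$.

**Lemma 5.** $\displaystyle \sum_{h=1}^K\mathbb E\sum_t\psi_t^h\chi_t^h\alpha_{v_t}\rho_t^h\le\frac{2\pi}{\lambda}.$

**Proof.** Fix $h$, condition on $\mathcal G_t$, and write $v=v_t$. Steps with $b_v=0$ contribute nothing, so assume $b_v>0$.

*Scanning the stream.* Maintain an initially empty list of at most $K$ sets of groups, each of size at most $W_{h-1}$. Call $R\subseteq V$ *new* if it misses $A_t(T')$ for every $T'$ on the list. Read the stream of $v$ in order.

- At a poll that is not new, continue.
- At a new poll $R$ with $c_t(R)\le W_{h-1}$, if the list has fewer than $K$ sets, append a smallest $T'$ with $R\cap A_t(T')\ne\emptyset$ and continue. Ties are broken in a fixed order.
- At any other item, stop.

The scan stops at the first ad or earlier. If it stops at a marker, the union of the list shows that the first block is cheap. Otherwise it stops at a new poll of cost in $(W_{h-1},W_h]$, or it has read at least $K$ new polls. Therefore, with
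$$g(R)=\frac1K+\mathbf 1[W_{h-1}<c_t(R)\le W_h],$$
the probability $\rho_t^h$ is at most the expected sum of $g(R)$ over the new polls read, including the item at which the scan stops.

*The exchange.* Fix a position $j$ and a value of the first $j-1$ items for which the scan reaches position $j$. These items determine which sets are new. For each new $R$,
$$\alpha_v\Pr[\text{item }j\text{ is the poll }R]=\alpha_v(1-\alpha_v)D_v(R)\le\Pr[\text{item }j\text{ is an ad and }R_v=R].$$
Multiply by $g(R)$, and sum over $R$, over the first $j-1$ items, and over $j$. The events on the right are disjoint, because $j$ is the position of the first ad.

Let $\mathcal C_t^h$ be the event that $\chi_t^h=1$, the scan stops at an ad, and $R_v$ is new for the final list. When $\chi_t^h=1$, the cost $c_t(R_v)$ lies in $(W_{h-1},W_h]$ exactly when $\ell_t$ does. Since $\psi_t^h$ and $\chi_t^h$ are determined by $\mathcal G_t$, the left side of the lemma is at most
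$$\mathbb E\sum_{h=1}^K\sum_t\psi_t^h\,\mathbf 1[\mathcal C_t^h]\Big(\frac1K+\mathbf 1[W_{h-1}<\ell_t\le W_h]\Big). \tag{6}$$

*Persistence.* We claim that on $\mathcal C_t^h$, the individual $v_t$ is a $W_h$-seed at every time $s\ge t$.

Let $T'$ be on the final list. The set $A_t(T')$ misses $Y_t^-$ because $\chi_t^h=1$. It misses $R_v$ because $R_v$ is new. So $T'$ is quiet at time $t$, and $A_s(T')=A_t(T')$ for all $s\ge t$.

Let $T$ be the union of the list together with the group of the first ad. Then $|T|\le KW_{h-1}+1\le W_h$, and every poll before that ad meets $A_s(T)$. This proves the claim. Taking $s=t$ and applying Lemma 2 also shows that $\mathcal C_t^h$ implies $\ell_0<\infty$.

*Summing.* We bound the sum in (6) for each outcome. It vanishes unless $\ell_0<\infty$.

For fixed $h$, persistence gives $\psi_t^h\le(1-\lambda)^{j-1}$ at the $j$-th time $t$ for which $\mathcal C_t^h$ holds. So the terms with $1/K$ total at most $K\cdot(1/K)\cdot(1/\lambda)=1/\lambda$.

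For the other terms, each $t$ has at most one index $h(t)$ with $W_{h(t)-1}<\ell_t\le W_{h(t)}$. This index is nondecreasing in $t$, because $\ell_t$ is. Consider the times $t$ at which $h(t)$ exists and $\mathcal C_t^{h(t)}$ holds. At the $j$-th such time $t$, persistence shows that the individuals of the previous $j-1$ such times are all $W_{h(t)}$-seeds. Hence $\psi_t^{h(t)}\le(1-\lambda)^{j-1}$, and these terms also total at most $1/\lambda$. ∎

**Proof of Theorem 2.** By Lemma 5, some $h\le K$ satisfies
$$\mathbb E\sum_t\psi_t^h\chi_t^h\alpha_{v_t}\rho_t^h\le\frac{2\pi}{\lambda K}.$$
For this $h$, Lemmas 3 and 4 give
$$\Pr[W_K<\ell_0<\infty]\le\Pr[W_h<\ell_0<\infty]\le\Big(\lambda+\frac2{\sqrt J}+\frac{16\sqrt J}{\lambda K}\Big)\pi .$$
Take $\lambda=\epsilon/3$, $J=\lceil6/\epsilon\rceil^2$ and $K=\lceil144\sqrt J/\epsilon^2\rceil$. Each term in the parentheses is at most $\epsilon/3$. Finally, set $W(\epsilon)=W_K$, which is at most $(2JK)^K$. ∎

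## 4. COARSE-GRAINED GROUP DIFFUSION

### 4.1 Modeling

A *rule* is a nonempty set of groups, and a *profile* is a family $\mathcal T$ of rules. A profile adopts under $S$ if one of its rules is contained in $S$. A *rule model* is a finite list of profiles $\mathcal T_j$ with weights $\omega_j\ge0$. It predicts the influence
$$G(S)=\sum_j\omega_j\,\mathbf 1[\exists\,T\in\mathcal T_j:\ T\subseteq S].$$
Its *width* is the size of its largest rule. Its *size* is the total number of weights and of group names stored. Models of width one are exactly the coverage functions.

**Problem 1.** Given an FGD instance and $\epsilon\in(0,1)$, find a small rule model $G$ such that $(1-\epsilon)F(S)\le G(S)\le(1+\epsilon)F(S)$ for all $S\subseteq[m]$.

### 4.2 A Faithful Model of Polynomial Size

Let $\mathcal W$ be the set of rules of size at most $W$, and put $Q=|\mathcal W|\le m^W$.

**Lemma 6.** *Every rule model $G$ of width at most $W$ is approximated within $1\pm\epsilon$, on all campaigns, by a reweighting of $O(Qm/\epsilon^2)$ of its profiles. Random sampling finds one with probability at least $0.98$.*

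**Proof.** Discard empty profiles and profiles of weight zero. Put $s_j=\omega_j\sum_{T\in\mathcal T_j}1/G(T)$ and $s=\sum_js_j$. Each $T\in\mathcal W$ contributes at most $1$ to $s$, so $s\le Q$.

Draw $r=\lceil3Q(m+5)/\epsilon^2\rceil$ profiles independently, choosing $j$ with probability $s_j/s$ and giving it weight $\omega_js/(rs_j)$. The resulting prediction is unbiased.

If profile $j$ adopts under $S$ through the rule $T$, then $s_j\ge\omega_j/G(T)\ge\omega_j/G(S)$. So each draw contributes at most $QG(S)/r$. By the Chernoff bound, the relative error on $S$ exceeds $\epsilon$ with probability at most $2e^{-(m+5)}$. Take a union bound over the $2^m$ campaigns. ∎

**Theorem 3.** *Let $W=W(\epsilon/4)$. For every instance of Section 3.1, Problem 1 has a solution of width at most $W$ with $O(m^{W+1}/\epsilon^2)$ profiles. Its size is $m^{O(W)}$, independently of $n$.*

*Suppose also that each $D_v$ can be sampled in polynomial time and that every nonzero incentive is at least $a\in(0,1]$. Then Algorithm 1 finds such a solution, with probability at least $0.9$, in time polynomial in $n$, $m^W$ and $1/a$.*

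**Algorithm 1: building the coarse-grained model**

1. Repeat $r_0$ times:
   - Draw the data of all individuals, keeping the first $H$ items of each stream.
   - For each $T\in\mathcal W$, compute the final set $\tilde A(T)$ of the polling process with these truncated streams.
   - For each $o\in V$, record the profile $\{T\in\mathcal W:o\in\tilde A(T)\}$ with weight $1/r_0$.
2. Apply Lemma 6 to the recorded profiles.

**Proof.** Put $\eta=\epsilon/4$. Give each family $\mathcal T\subseteq\mathcal W$ a weight equal to the expected number of individuals $o$ with $\{T\in\mathcal W:o\in A(T)\}=\mathcal T$. This defines a rule model $F_W$. By Theorems 1 and 2,
$$(1-\eta)F\le F_W\le F.$$
Lemma 6 with accuracy $\eta$ proves the first statement.

For the algorithm, cap all incentives at $1$, which does not change $F$. Put
$$\delta=\frac{\eta a}{n^2Q},\qquad j=\Big\lceil\frac4{\delta^2}\Big\rceil,\qquad H=\Big\lceil\frac{2j(m+1)}{a\delta}\Big\rceil .$$
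Fix $v$, $T$ and $X$ with $b_v(T)>0$. Each item is a step of the associated walk with probability at least $a/(m+1)$. By (3) and Markov's inequality, the probability that $v$ is $(T,X)$-persuaded, but not within $H$ items, is at most
$$j^{-1/2}+\frac{j(m+1)}{aH}\le\delta .$$

If $\tilde A(T)\ne A(T)$, then some $v\notin\tilde A(T)$ is $(T,\tilde A(T))$-persuaded only after $H$ items. Lemma 1 also holds for truncated streams. So on this event $\tilde A(T)$ equals the set obtained by forbidding $v$, and that set is independent of the stream of $v$. Hence $\Pr[\tilde A(T)\ne A(T)]\le n\delta$, and truncation lowers each expected prediction by at most $n^2Q\delta=\eta a$.

Each $F(S)$ is either zero or at least $a$. So one repetition gives a count in $[0,n]$ whose mean lies between $(1-2\eta)F(S)$ and $F(S)$. Take $r_0=\lceil6n(m+5)/(a\eta^2)\rceil$. By the Chernoff bound, with probability at least $0.98$ all $2^m$ averages are within $1\pm\eta$ of their means. Step 2 adds a further factor $1\pm\eta$, so the total relative error is at most $4\eta$. ∎

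Under any constraint on campaigns, a maximizer of $G$ attains at least a $1-2\epsilon$ fraction of the true optimum. The constraint may be chosen after the network has been discarded, and exhaustive search then takes time independent of $n$. The function $G$ need not be submodular, and we claim no guarantee for running the greedy algorithm on it.

**Corollary 1 (unequal budgets).** *Suppose each group $i$ may receive any integer budget from $0$ to $B\ge1$, with each unit giving $v$ the incentive $a_{iv}$. One rule model of size $(m\lceil\log_2(B+1)\rceil)^{O(W(\epsilon/4))}$ predicts all allocations within $1\pm\epsilon$.*

**Proof.** Replace group $i$ by groups with incentives $a_{iv},2a_{iv},4a_{iv},\dots$, and write each budget in binary. ∎

**Corollary 2 (learning).** *Suppose the network is unknown. We observe independent campaigns from a fixed distribution, and for each only the fraction of the population that adopts in an independent run. With probability $0.9$, $O(m^{W(\epsilon)+1}/\epsilon^6)$ observations suffice to predict $F(S)/n$ with root mean square error at most $3\epsilon$ under that distribution. No bound on running time is claimed.*

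**Proof.** Take $W=W(\epsilon)$. Let $\mathcal H$ consist of all plain averages of $r=O(m/\epsilon^2)$ profiles contained in $\mathcal W$, so that $|\mathcal H|\le2^{Qr}$. Sample the profiles of $r$ random individuals in independent runs. By Hoeffding's inequality and Theorem 2, some member of $\mathcal H$ is within $2\epsilon$ of $F/n$ on every campaign.

With $O(Qr/\epsilon^4)$ observations, and with probability $0.9$, the empirical squared losses of all members of $\mathcal H$ are within $\epsilon^2$ of their means. The empirical minimizer then has mean square distance at most $6\epsilon^2$ from $F/n$. ∎

### 4.3 The Width Must Grow

**Theorem 4.** *For every $\epsilon\le1/16$ there is an instance with one individual on which every solution of Problem 1 has width at least $1/(8\sqrt\epsilon)$.*

**Proof.** Take $r=\lfloor1/(8\epsilon)\rfloor$ and $m=r+1$ groups, each with incentive $1/r$. Then $F(S)=\min(1,|S|/r)$. With $M=[m]$, define
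$$\Delta(f)=\sum_{i<j}\big(f(M-i)+f(M-j)-f(M)-f(M-i-j)\big).$$
Each term equals $1/r$ for $F$. For a solution $G$, each term is therefore at least $1/r-4\epsilon\ge1/(2r)$. So $\Delta(G)\ge(r+1)/4$.

Now let $f$ be the adoption indicator of a nonempty profile of width at most $W$. A term is positive only if $f(M-i)=f(M-j)=1$ and $f(M-i-j)=0$, and then it equals $1$. Such a pair meets every rule of the profile. Fix one rule. It contains a member of the pair, say $i$, which leaves at most $W$ choices for $i$. Given $i$, fix a rule avoiding $i$. It must contain $j$, which leaves at most $W$ choices for $j$.

Thus $\Delta(f)\le W^2$, and $\Delta(G)\le W^2G(M)\le2W^2$. Hence $W^2\ge(r+1)/8\ge1/(64\epsilon)$. ∎

In particular, the coverage functions produced by reverse sampling cannot solve Problem 1 once $\epsilon<1/64$.

## 5. INDIVIDUALS VS GROUPS

Let $I(X)$ be the expected influence of a seed set $X\subseteq V$ without incentives, and let $\mathrm{OPT}_k=\max_{|X|\le k}I(X)$. In [9], a budget that would buy $k$ individuals buys a total incentive of $\beta k$ when spent on groups. The number $\beta>0$ is called the escalation factor.

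**Theorem 5.** *For every instance of Section 3.1, every integer $k\ge1$ and every campaign with $\sum_vb_v(S)\le\beta k$,*
$$F(S)\le(1+\beta)\,\mathrm{OPT}_k .$$
*For each $\beta>0$, the factor $1+\beta$ is best possible, even in the linear threshold model.*

**Proof.** Let $X$ contain each $v$ independently with some probability $q_v\ge b_v/(\beta+b_v)$. We first show that
$$F(S)\le(1+\beta)\,\mathbb E\,I(X). \tag{7}$$

Explore from an individual $o$, and put $u_t=\Pr[\ell_t<\infty\mid R_{v_1},\dots,R_{v_t}]$. Let $\bar u_t$ be the expectation of $u_t$ given the first $t-1$ triggering sets. By (5), $u_{t-1}\le\min(1,b_{v_t}+\bar u_t)$. Write $q=q_{v_t}$, so that $(1-q)b_{v_t}\le\beta q$. Averaging the two upper bounds gives
$$u_{t-1}\le q+(1-q)(b_{v_t}+\bar u_t)\le(1+\beta)q+(1-q)\bar u_t .$$
Since $u_N=0$, backward induction yields
$$u_0\le(1+\beta)\,\mathbb E\Big[1-\prod_t(1-q_{v_t})\Big].$$
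The explored individuals are exactly those that reach $o$ through triggering sets. So the expectation is the probability that $X$ activates $o$. Summing over $o$ proves (7).

Now take $q_v=b_v/(\beta+b_v)$, so that $\sum_vq_v\le k$. The function $I$ is monotone and submodular. For such a function, pipage rounding [4] turns independent probabilities of sum at most $k$ into a set of size at most $k$ whose value is at least $\mathbb E\,I(X)$. This proves the upper bound.

For tightness, let $n\to\infty$, $k=\lfloor n^{3/4}\rfloor$ and $\delta=\beta k/n$. Use the complete graph with weights $(1-\delta)/(n-1)$, and target one group that gives everybody the incentive $\delta$.

In (5) we always have $\chi_t^*=1$ and $z_t^*\ge\delta$, so $\Pr[o\in A(S)]=\delta\,\mathbb EN$. This is the probability that the exploration ends with an empty triggering set. The only other ending is a return to an explored individual, which has probability at most
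$$\sum_{t\ge1}(1-\delta)^{t-1}\frac{t-1}{n-1}\le\frac1{\delta^2(n-1)}=o(1).$$
Hence $F(S)=(1-o(1))n$.

With $k$ individual seeds, each backward step from a non-seed hits a seed with probability at most $\kappa=k/(n-1)$, and it ends with an empty set with probability $\delta$. Therefore
$$\mathrm{OPT}_k\le k+\frac{n\kappa}{\kappa+\delta}=\Big(\frac1{1+\beta}+o(1)\Big)n. \qquad ∎$$

Setting $\beta=1$, the worst-case gap between fractional and integral influence in triggering models is exactly $2$. Demaine et al. [8] gave an example with gap $e/(e-1)$.

The same inequality gives a much smaller model at the price of a factor of two.

**Corollary 3.** *Every instance has a width-one rule model $G$, with $O(m^2/\epsilon^2)$ profiles, such that $(1-\epsilon)F/2\le G\le(1+\epsilon)F$.*

**Proof.** Let each targeted group $i$ seed each $v$ independently with probability $1-e^{-a_{iv}}$. The resulting influence $G_0$ is a coverage function. Since $1-e^{-b}\ge b/(1+b)$, inequality (7) with $\beta=1$ gives $F\le2G_0$.

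In the seeded process, $v$ fails to fire with probability $ze^{-b}\ge(z-b)_+$. Represent both processes with the same uniform thresholds, as the proof of Theorem 1 permits. This gives $G_0\le F$. Now apply Lemma 6. ∎

Since this $G$ is monotone and submodular, the greedy algorithm [18] on it selects $l$ groups that achieve a $(1-1/e)/2-O(\epsilon)$ fraction of the true optimum.

## 6. CONCLUSION AND FUTURE WORK

For triggering networks with uniform thresholds and additive incentives, the individuals can be discarded. At any fixed accuracy, a model of size polynomial in the number of groups predicts every campaign. The reason is structural: in the polling process, nearly every adoption is caused by a bounded number of groups.

Our results are theoretical, and three questions remain. The optimal width lies between $\Omega(\epsilon^{-1/2})$ and $\exp(\tilde O(\epsilon^{-3}))$, and we do not know where. A different representation might achieve size polynomial in both $m$ and $1/\epsilon$. Finally, it would be useful to have a summary on which a polynomial-time algorithm attains $1-1/e-\epsilon$ for costs supplied after the network has been discarded.
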